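# Sharp Brøndsted-Rockafellar Theorems for Approximately Monotone Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bifunctions on closed convex sets that vanish on the diagonal, are convex and lower semicontinuous in the second variable, are upper hemicontinuous in the first, and satisfy $F(x,y)+F(y,x)\le \omega(\|x-y\|)\|x-y\|$ for a concave modulus $\omega$. In an infinite dimensional Hilbert space their diagonal subdifferential operators are all densely defined if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$, and they then obey a Brøndsted-Rockafellar Theorem with an explicit error term. For $1<p<\infty$ the exponent $2$ is replaced by $p'=p/(p-1)$ in $\ell^p$ and by $\min\{2,p'\}$ in $L^p[0,1]$. The positive results come from an Ekeland-type principle on weakly compact convex subsets of any Banach space. We also show that a maximal premonotone operator need not contain a maximal monotone one in dimension at least two, and need not satisfy Minty's theorem in infinite dimensional Hilbert spaces. Finally, for self-maps of the unit ball of such a space that are nonexpansive up to an additive error $\varepsilon$, the worst minimal displacement has exact order $\varepsilon\sqrt{\log(1/\varepsilon)}$.

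**Key Words.** diagonal subdifferential operator, Brøndsted-Rockafellar Theorem, approximately monotone bifunction, premonotone operator, asymptotic structure, minimal displacement

**AMS subject classification.** 47H05, 58E30, 46B06, 47H09

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $B_{X^*}$ be the closed unit ball of $X^*$. The annihilator of a subspace $E\subseteq X$ is denoted by $E^\perp$, the convex hull by $\operatorname{co}$, and the domain and range of $A:X\rightrightarrows X^*$ by $D(A)$ and $R(A)$. To a nonempty finite set $\Gamma\subseteq X^*$ we attach the seminorm $|x|_\Gamma=\max_{\gamma\in\Gamma}|\langle\gamma,x\rangle|$.

The letter $C$ always stands for a nonempty closed convex subset of $X$. Our bifunctions $F:C\times C\to\mathbb R$ satisfy:

(i) $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

(ii) $F(x,x)=0$ for each $x\in C$.

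For $\varepsilon\ge0$ and $x\in C$ put
$$A^F_\varepsilon(x)=\{x^*\in X^*: F(x,y)\ge\langle x^*,y-x\rangle-\varepsilon\ \ \forall y\in C\},$$
and let $A^F_\varepsilon(x)=\emptyset$ for $x\notin C$. The *diagonal subdifferential operator* of $F$ is $A^F=A^F_0$. If $F(x,y)=f(y)-f(x)$, these are the $\varepsilon$-subdifferential and the subdifferential of $f$, extended by $+\infty$ outside $C$. Boţ and Csetnek carried the theorem of Brøndsted and Rockafellar [7] over to this setting.

**Theorem 1** *([5, Theorem 3]) Let $F$ satisfy (i), (ii) and $F(x,z)\le F(x,y)+F(y,z)$ on $C$. If $\varepsilon,\lambda>0$ and $x_0^*\in A^F_\varepsilon(x_0)$, then there are $x\in C$ and $x^*\in A^F(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|x^*-x_0^*\|\le\lambda$.*

The operator in Theorem 1 need not be monotone, but it contains a maximal monotone one. Indeed, for $f=F(x_0,\cdot)$ the triangle inequality gives $\partial f\subseteq A^F$. The other results in this direction that we know assume monotonicity. In reflexive spaces, [9] contains a Brøndsted-Rockafellar Theorem for maximal monotone bifunctions. Moreover, by [15] (see also [6, Theorem 10]), in these spaces $A^F$ is maximal monotone if $F(x,y)+F(y,x)\le0$ and, besides (i) and (ii),

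(iii) $F(\cdot,y)$ is upper semicontinuous on the segments of $C$ for each $y\in C$.

Our aim is to determine how much monotonicity such a theorem needs. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We allow $\omega(0)>0$. Concavity gives $\omega(st)\le s\,\omega(t)$ for $s\ge1$. We write $\varphi(t)=t\,\omega(t)$ and call $F$ *$\omega$-monotone* if it satisfies (i), (ii), (iii) and

(iv) $F(x,y)+F(y,x)\le\varphi(\|x-y\|)$ for all $x,y\in C$.

For operators, conditions like (iv) go back to Spingarn [22] and Rolewicz [21]. Constant moduli lead to the premonotone operators of Iusem, Kassay and Sosa [16] (see also [1]). Given $\sigma:X\to[0,\infty)$, an operator $T$ is *$\sigma$-premonotone* if
$$\langle x^*-y^*,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\,\|x-y\|\quad\text{whenever }x^*\in T(x),\ y^*\in T(y).$$
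An everywhere defined operator is *maximal premonotone* if, for some $\sigma$, its graph is maximal among the $\sigma$-premonotone ones. In $\mathbb R^n$ such operators satisfy Minty's theorem, that is, $T+I$ is onto [16]. It has been conjectured that a maximal premonotone operator always contains a maximal monotone one (see [2]), as the operator in Theorem 1 does.

In Section 2 we prove a variational principle for $\omega$-monotone bifunctions with $\omega(0)=0$ on weakly compact convex sets, and we deduce a Brøndsted-Rockafellar Theorem. The error term is governed by the asymptotic structure of $X^*$. In Section 3 we show that the resulting condition is exact in the classical reflexive spaces. It reads
$$\int_0^1\omega(t)^q\,\frac{dt}{t}<\infty,\qquad q=\begin{cases}2&\text{in infinite dimensional Hilbert spaces},\\ p'&\text{in }\ell^p,\\ \min\{2,p'\}&\text{in }L^p[0,1],\end{cases}\tag{1}$$
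where $1<p<\infty$. When (1) fails, $A^F$ can be empty at every point. In Tsirelson's space, by contrast, the exact condition is just $\omega(0)=0$.

Section 4 disproves the conjecture above and the Hilbert space version of Minty's theorem for premonotone operators. It also gives the sharp stability estimate for the Browder-Göhde-Kirk fixed point theorem in Hilbert spaces. A final remark answers the question with which [5] ends.

## 2 A variational principle and a Brøndsted-Rockafellar Theorem

The geometry of $X$ enters through a weighted variant of the asymptotic games of [19] and [8]. In round $k=0,1,\dots$, Player I names a finite dimensional subspace $E_k\subseteq X$, and Player II answers with a nonempty finite set $\Gamma_k\subseteq B_{X^*}\cap E_k^\perp$. Let $a=(a_k)_{k\ge0}$ be a nonincreasing sequence of positive numbers. We denote by $v_X(a)\in[0,\infty]$ the infimum of all $V$ for which Player I has a strategy that guarantees
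$$\Big\|\sum_{k=0}^n t_k\gamma_k\Big\|\le V\quad\text{for all }n,\ \gamma_k\in\Gamma_k,\ |t_k|\le a_k.$$
The function $v_X$ is nondecreasing and positively homogeneous. For a modulus $\omega$ and $r>0$ set
$$\Omega_X(r)=v_X\big((\omega(4^{-k}r))_{k\ge0}\big).$$
Then $\Omega_X$ is nondecreasing and $\Omega_X(2r)\le2\Omega_X(r)$. It vanishes if $X$ is finite dimensional. The hypothesis in part (a) below is a form of asymptotic uniform smoothness of $X^*$ (cf. [17]).

**Lemma 2** *(a) Let $1\le q<\infty$ and $c>0$. Suppose that for all $u\in X^*$ and $\delta>0$ there is a finite dimensional $E\subseteq X$ such that*
$$\|u+w\|\le(\|u\|^q+c^q\|w\|^q)^{1/q}+\delta\quad\forall w\in E^\perp.$$
*Then $v_X(a)\le c\|a\|_q$.*

*(b) The hypothesis of (a) holds in every Banach space with $q=c=1$. It holds for the spaces and exponents in (1), with $c=1$ in Hilbert spaces and in $\ell^p$.*

*(c) If $X$ is Tsirelson's space in the form of [13] and $a_k\to0$, then $v_X(a)\le4a_0$.*

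**Proof.** (a) Fix numbers $\delta_k>0$. Before round $k$, the admissible sums $\sum_{j<k}t_j\gamma_j$ form a compact set. Let $N_k$ be the largest norm in this set. Player I takes a finite $\delta_k$-net of it and names the sum of the subspaces that the hypothesis provides for the points of the net and $\delta_k$. Then
$$N_{k+1}\le(N_k^q+c^qa_k^q)^{1/q}+2\delta_k.$$
By induction, $N_k\le c(\sum_{j<k}a_j^q)^{1/q}+2\sum_{j<k}\delta_j$, and $\sum_j\delta_j$ can be made arbitrarily small.

(b) The first claim is the triangle inequality. In a Hilbert space take $E=\mathbb Ru$. In $\ell^p$ take the span of sufficiently many initial unit vectors. For $X=L^p[0,1]$ the dual is $q$-uniformly smooth, so by [23] there is $c$ with
$$\|u+w\|^q\le\|u\|^q+\langle w,z_u\rangle+c^q\|w\|^q,$$
where $z_u\in X$ is the derivative of $\|\cdot\|^q$ at $u$. Take $E=\mathbb Rz_u$.

(c) The space is reflexive with a $1$-unconditional basis $(e_n)$. Functionals $w_1,\dots,w_n$ with successive finite supports in $[n,\infty)$ satisfy $\|\sum_i w_i\|\le2\max_i\|w_i\|$.

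The rounds split into the finite intervals $I_j=\{k:2^{-j-1}a_0<a_k\le2^{-j}a_0\}$, $j\ge0$. Fix $\delta>0$. In round $k\in I_j$, Player I names $\operatorname{span}\{e_1,\dots,e_{m_k}\}$. Here $m_k$ exceeds $m_{k-1}$ and the cardinality of $I_j$, and is so large that each element of $\Gamma_{k-1}$ lies within $2^{-k}\delta$ of its truncation to the first $m_k$ coordinates. After truncation, the terms with indices in $I_j$ have a sum of norm at most $2^{1-j}a_0$. Hence all admissible sums have norm at most $(4+\delta)a_0$. □

Since $\omega(4^{-k}r)/4\le\omega(t)\le\omega(4^{-k}r)$ on $[4^{-k-1}r,4^{-k}r]$, sums and integrals are related by
$$\frac1{\log4}\int_0^r\omega(t)^q\frac{dt}t\le\sum_{k\ge0}\omega(4^{-k}r)^q\le4^q\int_0^r\omega(t)^q\frac{dt}t.\tag{2}$$

The next lemma adapts two standard arguments from the monotone case (cf. [4]).

**Lemma 3** *Let $F$ be $\omega$-monotone with $\omega(0)=0$, and let $D\subseteq C$ be nonempty and convex.*

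*(a) If $x\in D$, $M\ge0$ and $F(y,x)\le\varphi(\|y-x\|)+M\|y-x\|$ for all $y\in D$, then $F(x,y)\ge-M\|y-x\|$ for all $y\in D$.*

*(b) If $D$ is norm compact, then some $x\in D$ satisfies $F(x,y)\ge0$ for all $y\in D$.*

**Proof.** (a) For $0<t<1$ and $y_t=x+t(y-x)$, convexity gives $0\le tF(y_t,y)+(1-t)F(y_t,x)$. Therefore
$$F(y_t,y)\ge-\big(M+\omega(t\|y-x\|)\big)\|y-x\|.$$
Let $t\downarrow0$ and use (iii).

(b) The sets $K(y)=\{x\in D:F(y,x)\le\varphi(\|y-x\|)\}$, $y\in D$, are compact. If $x\in\operatorname{co}\{y_1,\dots,y_m\}$, then $F(x,y_i)\ge0$ for some $i$ by (i) and (ii), so $x\in K(y_i)$ by (iv). By Fan's KKM lemma [11] the sets $K(y)$ have a common point. Apply (a) with $M=0$. □

We come to the variational principle. As in Darbo's fixed point theorem [10], the proof lowers the measure of noncompactness step by step. Here each step imposes finitely many linear constraints. Approximate monotonicity bounds their Lagrange multipliers, and the game bounds the norm of their weighted sum. We put $\kappa=6400$, with no attempt to optimize this number.

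**Theorem 4** *Let $C$ be weakly compact, with diameter at most $r$, where $r>0$. Let $F$ be $\omega$-monotone with $\omega(0)=0$. Then for every real $M>\kappa\,\Omega_X(r)$ there is $\overline x\in C$ such that*
$$F(\overline x,y)+M\|y-\overline x\|\ge0\quad\forall y\in C.$$

**Proof.** After a translation we may assume $0\in C$. Put $\rho_k=4^{-k}r$, $a_k=\omega(\rho_k)$ and $V=M/\kappa$. Fix a strategy of Player I that guarantees the bound $V$ for the sequence $(a_k)$.

(I) *The constraints.* We construct finite dimensional subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$, nonempty finite sets $\Gamma_k\subseteq B_{X^*}\cap E_k^\perp$ and finite sets $Y_k\subseteq C$. Write $d_k=\operatorname{dist}(\cdot,E_k)$ and $|\cdot|_k=|\cdot|_{\Gamma_k}$, so that $|\cdot|_k\le d_k$, and set
$$Q_k=\{x\in C:|x|_j\le\rho_j\text{ for }j<k\},$$
$$C_k=\{x\in Q_k:d_k(x)\le\rho_k\},\qquad C_k'=\{x\in Q_k:d_k(x)\le8\rho_k\}.$$
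These sets are convex, weakly compact and contain $0$. We shall arrange that $Y_k\subseteq C_k\cap E_{k+1}$, that
$$d_k(x)\le2|x|_k+3d_{k+1}(x)\quad\forall x\in X,\tag{3}$$
and that
$$x\in C_k',\ |x|_k\le\rho_k\quad\Longrightarrow\quad\min_{y\in Y_k}F(x,y)\le800\,\rho_ka_k.\tag{4}$$

The following observation will be used twice. If $E\subseteq E'$ are finite dimensional, compactness of the unit sphere of $E'/E$ gives a nonempty finite $\Gamma\subseteq B_{X^*}\cap E^\perp$ with $\operatorname{dist}(\cdot,E)\le2|\cdot|_\Gamma$ on $E'$. Comparing $x$ with a nearest point in $E'$, we obtain
$$\operatorname{dist}(x,E)\le2|x|_\Gamma+3\operatorname{dist}(x,E')\quad\forall x\in X.\tag{5}$$

Suppose that $E_k$ and the sets $\Gamma_j$, $j<k$, have been chosen. By (5) there is a finite $\Delta\subseteq B_{X^*}$ with $\|\cdot\|\le2|\cdot|_\Delta+3d_k$. For $y\in C_k$ let
$$U_y=\{x\in C_k':|x-y|_\Delta<\rho_k/2,\ F(y,x)>-16\rho_ka_k\}.$$
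This set contains $y$. It is relatively weakly open in $C_k'$, because $F(y,\cdot)$ is weakly lower semicontinuous. For $x\in U_y$ we have $d_k(x-y)\le9\rho_k$, hence $\|x-y\|\le28\rho_k$. By (iv),
$$F(x,y)\le\varphi(28\rho_k)+16\rho_ka_k\le800\,\rho_ka_k.$$

Choose a finite $Y_k\subseteq C_k$ such that the sets $U_y$, $y\in Y_k$, cover $C_k$. The remainder $C_k'\setminus\bigcup_{y\in Y_k}U_y$ is weakly compact, and $d_k>\rho_k$ on it. Since $d_k(x)=\max\{\langle\gamma,x\rangle:\gamma\in B_{X^*}\cap E_k^\perp\}$, the remainder is covered by finitely many half-spaces $\{x:\langle\gamma,x\rangle>\rho_k\}$ with $\gamma\in B_{X^*}\cap E_k^\perp$. Thus (4) holds as soon as $\Gamma_k$ contains these functionals.

Next choose a finite dimensional $E_{k+1}\supseteq E_k\cup Y_k$. Then use (5) to complete $\Gamma_k$ so that (3) holds as well.

We are still free to enlarge $E_{k+1}$ at the moment it is chosen, when $\Gamma_0,\dots,\Gamma_{k-1}$ are known. We run two plays of the game. In one, Player II moves $\Gamma_1,\Gamma_3,\dots$, and in the other $\Gamma_2,\Gamma_4,\dots$. All moves that precede $\Gamma_{k+1}$ in its play are known when $E_{k+1}$ is chosen. We require $E_{k+1}$ to contain the subspace that the fixed strategy prescribes at that position. Then $\Gamma_{k+1}\subseteq E_{k+1}^\perp$ is a legal answer. For $k\ge1$ the set $\Gamma_k$ is played in round $\lfloor(k-1)/2\rfloor\le k-1$. As $(a_k)$ is nonincreasing, we conclude that
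$$\sum_{k=1}^n a_{k-1}|h|_k\le2V\|h\|\quad\forall n\ge1,\ h\in X.\tag{6}$$

(II) *Finite dimensional problems.* Let $n\ge1$, let $S\subseteq C$ be finite, and put
$$P=\operatorname{co}\big(S\cup\{0\}\cup Y_0\cup\dots\cup Y_{n-1}\big).$$
Lemma 3(b) gives $x\in P\cap C_n$ with $F(x,\cdot)\ge0$ on $P\cap C_n$.

Set $g_k=|\cdot|_k$ for $1\le k<n$ and $g_n=d_n$. The constraint $|\cdot|_0\le\rho_0$ holds throughout $C$, so $P\cap C_n$ is cut out of $P$ by the inequalities $g_k\le\rho_k$, $1\le k\le n$. The origin is a Slater point. Hence there are $\mu_1,\dots,\mu_n\ge0$ with $\mu_k(g_k(x)-\rho_k)=0$ and
$$F(x,y)+\sum_{k=1}^n\mu_k\big(g_k(y)-\rho_k\big)\ge0\quad\forall y\in P.\tag{7}$$

Since $2\rho_k+24\rho_{k+1}=8\rho_k$, backward induction in (3) gives
$$d_k(x)\le8\rho_k\quad\text{for }0\le k\le n.\tag{8}$$
Let $0\le k<n$. By (8) and (4) there is $y\in Y_k$ with $F(x,y)\le800\rho_ka_k$. We have $g_j(y)\le\rho_j$ for $j\le k$, because $y\in C_k$. We have $g_j(y)=0$ for $j>k$, because $y\in E_{k+1}$. Inserting $y$ in (7) yields $\mu_{k+1}\rho_{k+1}\le800\rho_ka_k$, that is,
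$$\mu_{k+1}\le3200\,a_k.$$

The $g_k$ are seminorms. So (7), complementary slackness and (6) give, for $y\in P$,
$$F(x,y)\ge-\sum_{k=1}^n\mu_kg_k(y-x)\ge-M_n\|y-x\|,\qquad M_n=M+3200\,a_{n-1}.\tag{9}$$
By (iv) it follows that
$$F(y,x)\le\varphi(\|y-x\|)+M_n\|y-x\|\quad\forall y\in S.\tag{10}$$

(III) *Passage to the limit.* Let $Z(n,S)$ be the set of all $x\in C$ satisfying (8) and (10). These sets are nonempty and norm closed, and they decrease as $n$ and $S$ increase. Take an ultrafilter containing all of them. By (8) and the boundedness of $C$, the set $Z(n,S)$ is covered by finitely many balls of radius $9\rho_n$. The ultrafilter is therefore Cauchy, and its limit $\overline x$ belongs to every $Z(n,S)$. Since $M_n\to M$,
$$F(y,\overline x)\le\varphi(\|y-\overline x\|)+M\|y-\overline x\|\quad\forall y\in C.$$
Lemma 3(a) completes the proof. □

**Remark 1** *The proof also gives a quantitative form of Fan's minimax inequality [12]. Keep (i) and (ii), and replace (iii) and (iv) by two other assumptions. First, each $F(\cdot,y)$ is norm upper semicontinuous. Second, for all $y\in C$ and $t,\delta>0$ there is a weakly open $U\ni y$ such that $F(x,y)\le\varphi(t)+\delta$ whenever $x\in C\cap U$ and $\|x-y\|\le t$. Then Theorem 4 remains true. One uses these neighborhoods in the definition of $U_y$, Fan's inequality in place of Lemma 3(b), and (9) for $y\in S$ in place of (10).*

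The Brøndsted-Rockafellar Theorem now follows by localization. Its compactness assumption is automatic in reflexive spaces.

**Theorem 5** *Assume that the intersections of $C$ with closed balls are weakly compact, and let $F$ be $\omega$-monotone with $\omega(0)=0$. Let $\varepsilon,\lambda>0$ and $x_0^*\in A^F_\varepsilon(x_0)$. Then for every real*
$$\eta>\omega(\varepsilon/\lambda)+4\kappa\,\Omega_X(\varepsilon/\lambda)$$
*there are $x\in C$ and $x^*\in A^F(x)$ with*
$$\|x-x_0\|\le\frac\varepsilon\lambda\quad\text{and}\quad\|x^*-x_0^*\|\le\lambda+\eta.$$

**Proof.** Subtracting $\langle x_0^*,y-x\rangle$ from $F(x,y)$ preserves (i)–(iv). So we may assume $x_0^*=0$, which means $F(x_0,\cdot)\ge-\varepsilon$. Put $r=\varepsilon/\lambda$ and $M=(\eta-\omega(r))/2$. Then $M>\kappa\,\Omega_X(2r)$.

Theorem 4, applied on $D=\{y\in C:\|y-x_0\|\le r\}$, gives $x\in D$ with $F(x,y)+M\|y-x\|\ge0$ for all $y\in D$. Since $x_0$ is a Slater point, there is $\mu\ge0$ with $\mu(\|x-x_0\|-r)=0$ and
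$$F(x,y)+M\|y-x\|+\mu(\|y-x_0\|-r)\ge0\quad\forall y\in C.\tag{11}$$
Taking $y=x_0$ and using (iv), we get
$$\mu r\le F(x,x_0)+Mr\le\varepsilon+r\omega(r)+Mr.$$
Hence $M+\mu\le\lambda+\eta$. By (11) and the triangle inequality, $x$ minimizes $F(x,\cdot)+(\lambda+\eta)\|\cdot-x\|$ over $C$. The subdifferential sum rule [25, Theorem 2.8.7] gives $0\in A^F(x)+(\lambda+\eta)B_{X^*}$. □

**Corollary 6** *Let $C$, $F$ and $\omega$ be as in Theorem 5, and suppose that $\Omega_X(1)<\infty$. Then $D(A^F)$ is dense in $C$.*

**Proof.** Let $x_0\in C$ and $0<\varepsilon\le1$. The set $A^F_\varepsilon(x_0)$ is the $\varepsilon$-subdifferential of a proper convex lower semicontinuous function at a point of its domain, so it is nonempty. Theorem 5 with $\lambda=1$ gives a point of $D(A^F)$ within distance $\varepsilon$ of $x_0$. □

## 3 Sharpness

We use the following theorem of Lin and Sternfeld [18]. Every noncompact closed convex subset $\Sigma$ of a Banach space admits a Lipschitz map $f:\Sigma\to\Sigma$ with $\inf_{s\in\Sigma}\|s-f(s)\|>0$. Our examples place one copy of such a map at each scale.

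**Theorem 7** *Let $(x_n)$ be a normalized weakly null sequence in $X$ and let $\omega$ be a modulus. Assume one of the following:*

*(a) $\omega(0)>0$;*

*(b) for some $1\le q<\infty$ one has $\sum_n|\langle u,x_n\rangle|^q<\infty$ for all $u\in X^*$, and $\int_0^1\omega(t)^q\,dt/t=\infty$.*

*Then there are a nonempty weakly compact convex set $C\subseteq X$ and a continuous $\omega$-monotone bifunction $F$ on $C$, affine in its second variable, such that $D(A^F)=\emptyset$.*

**Proof.** (I) *One scale.* The set $\Sigma=\{s\in c_0:s_n\ge0,\ \sum_ns_n\le1\}$ is closed, convex and not norm compact in $c_0$. Choose $\delta>0$ and a Lipschitz map $f:\Sigma\to\Sigma$ with $\|s-f(s)\|_\infty\ge2\delta$ on $\Sigma$. Define
$$\tau(s)_n=\operatorname{sign}(s_n-f(s)_n)\,\max\{|s_n-f(s)_n|-\delta,\,0\}.$$
Since $\|s-f(s)\|_1\le2$, the sequence $\tau(s)$ has at most $2/\delta$ nonzero entries. Consequently there is $L>0$ such that, for $s,s'\in\Sigma$,
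$$\|\tau(s)\|_1\le2,\qquad\|\tau(s)-\tau(s')\|_1\le L\|s-s'\|_\infty,\qquad\langle\tau(s),s-f(s)\rangle\ge2\delta^2.\tag{12}$$

(II) *The set.* Pass to a basic subsequence of $(x_n)$ and relabel it bijectively as $(x_{k,n})_{k\ge0,\,n\ge1}$. It has biorthogonal functionals $x_{k,n}^*\in X^*$ whose norms are bounded by some $\beta\ge1$. With $\rho_k=4^{-k}$, put
$$C=\Big\{\sum_{k\ge0}\rho_k\sum_{n\ge1}s^k_nx_{k,n}:\ s^k\in\Sigma\text{ for all }k\Big\}.$$
The set $\Sigma$ is compact for coordinatewise convergence. Since the vectors $x_{k,n}$ are weakly null, the map $(s^k)_k\mapsto x$ is continuous from the corresponding product topology to the weak topology. Thus $C$ is convex and weakly compact. The coordinates of $x\in C$ are $s_n^k(x)=\langle x^*_{k,n},x\rangle/\rho_k$, and
$$\|s^k(x)-s^k(y)\|_\infty\le\beta\min\{1,\|x-y\|/\rho_k\}.\tag{13}$$

(III) *The bifunction.* Let $a_k=\omega(\rho_k)$, $b_0=a_0$ and $b_k=a_k-a_{k-1}/4$ for $k\ge1$. Then
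$$0\le b_k\le a_k,\qquad\sum_{k\le m}\frac{b_k}{\rho_k}=\frac{a_m}{\rho_m}.\tag{14}$$
With $\alpha=1/(3L\beta^2)$ define
$$F(x,y)=\alpha\sum_{k\ge0}b_k\rho_k\,\big\langle\tau(s^k(x)),\,s^k(y)-s^k(x)\big\rangle.$$
The series converges uniformly. So $F$ is continuous, affine in $y$ and zero on the diagonal. For $t=\|x-y\|>0$, relations (12) and (13) give
$$F(x,y)+F(y,x)\le\frac13\Big(t^2\sum_{\rho_k\ge t}\frac{b_k}{\rho_k}+\sum_{\rho_k<t}b_k\rho_k\Big).$$
The first term in parentheses is at most $t\omega(t)$, by (14) and because $\omega(s)/s$ is nonincreasing. The second is at most $\frac43t\omega(t)$. Hence (iv) holds.

(IV) *Emptiness.* Suppose that $u\in A^F(x)$. Fix $k$, and let $y\in C$ be obtained from $x$ by replacing $s=s^k(x)$ with $f(s)$. By (12),
$$\rho_k\sum_n(f(s)_n-s_n)\langle u,x_{k,n}\rangle=\langle u,y-x\rangle\le F(x,y)\le-2\alpha\delta^2b_k\rho_k.$$
As $\|f(s)-s\|_1\le2$, we obtain
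$$\sup_n|\langle u,x_{k,n}\rangle|\ge\alpha\delta^2b_k\quad\forall k\ge0.$$
It follows that $(b_k)\in c_0$, and in case (b) that $(b_k)\in\ell^q$. By (14), $a_m=\sum_{k\le m}4^{k-m}b_k$, so the same is true of $(a_k)$. In case (a) this contradicts $\omega(0)>0$. In case (b) it contradicts (2). □

Combining the two sections, we obtain the exact threshold.

**Corollary 8** *Let $X$ and $q$ be as in (1). For a modulus $\omega$ the following are equivalent:*

*(a) $\int_0^1\omega(t)^q\,dt/t<\infty$;*

*(b) $D(A^F)$ is dense in $C$ for every $C\subseteq X$ and every $\omega$-monotone $F$ on $C$;*

*(c) $D(A^F)\neq\emptyset$ for every $C\subseteq X$ and every $\omega$-monotone $F$ on $C$.*

*Suppose that they hold. Then for every such $F$, all $\varepsilon,\lambda>0$ and $x_0^*\in A^F_\varepsilon(x_0)$ there are $x\in C$ and $x^*\in A^F(x)$ with*
$$\|x-x_0\|\le\frac\varepsilon\lambda,\qquad\|x^*-x_0^*\|\le\lambda+c_X\Big(\int_0^{\varepsilon/\lambda}\omega(t)^q\,\frac{dt}t\Big)^{1/q},$$
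*where $c_X$ depends only on $X$.*

**Proof.** Condition (a) forces $\omega(0)=0$. By Lemma 2 and (2), both $\Omega_X(r)$ and $\omega(r)$ are bounded by a constant multiple of $(\int_0^r\omega(t)^q\,dt/t)^{1/q}$. Theorem 5 now gives the estimate, and Corollary 6 gives (b). Clearly (b) implies (c).

To see that (c) implies (a), apply Theorem 7(b) to a suitable sequence. In a Hilbert space take an orthonormal sequence, and in $\ell^p$ the unit vectors. In $L^p[0,1]$ take the Rademacher functions if $p\le2$, and normalized functions with disjoint supports if $p>2$. □

**Remark 2** *In finite dimensions $D(A^F)$ contains the relative interior of $C$, whatever the modulus. In every infinite dimensional reflexive space, Theorem 7(a) shows that $\omega(0)=0$ is necessary for property (c) above. In Tsirelson's space it is also sufficient for (b), by Lemma 2(c), and the error in Theorem 5 is then a constant multiple of $\omega(\varepsilon/\lambda)$. For $1<p<2$, a modulus equal to $(\log(1/t))^{-1/2}$ near $0$ has properties (b) and (c) in $\ell^p$, but neither in $\ell^2$ nor in $L^p[0,1]$.*

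## 4 Premonotone operators and almost nonexpansive maps

Let $S:X\to X^*$ be single-valued and $\sigma$-premonotone for a constant $\sigma$. By Zorn's lemma it has a maximal $\sigma$-premonotone extension $T$. For $x^*\in T(x)$, $\|h\|=1$ and $t>0$ we have $\langle x^*,h\rangle\le\langle S(x+th),h\rangle+\sigma$. Therefore
$$\|x^*\|\le\sup_{y\in X}\|S(y)\|+\sigma,\qquad\text{and}\qquad\|x^*-S(x)\|\le\sigma\ \text{ if }S\text{ is continuous at }x.\tag{15}$$

We first disprove the conjecture recalled in Section 1. The example is suggested by Zajíček's description [24] of the surfaces along which a convex function can fail to be differentiable. Our operator jumps across a curve whose slope has infinite variation.

**Theorem 9** *On every Banach space of dimension at least two there is an everywhere defined maximal premonotone operator, with bounded range and constant $\sigma$, that contains no maximal monotone operator.*

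**Proof.** By Auerbach's lemma and the Hahn-Banach theorem there are unit vectors $e_1,e_2$ with biorthogonal functionals $e_1^*,e_2^*$ of norm one. Write $x_i=\langle e_i^*,x\rangle$. The function $\psi(s)=s^2\sin(1/s)$, with $\psi(0)=0$, is differentiable and $|\psi'|\le3$. Put
$$f(x)=\max\{\psi(x_1),48x_2\},\qquad S(x)=\begin{cases}\psi'(x_1)e_1^*,&\text{if }\psi(x_1)>48x_2,\\48e_2^*,&\text{otherwise.}\end{cases}$$
Then $f(y)-f(x)\ge\langle S(x),y-x\rangle-6\|y-x\|$ for all $x,y$. Hence $S$ is $12$-premonotone. Let $T$ be a maximal $12$-premonotone extension. By (15), $R(T)\subseteq60B_{X^*}$.

Suppose that $T$ contains a maximal monotone operator $A$. A maximal monotone operator with bounded range is everywhere defined, by the Debrunner-Flor lemma (see [20]). For $i\ge1$ let
$$s_i=\frac1{(i+\frac12)\pi},\qquad z_i=s_ie_1+\frac{(-1)^is_i^2}{96}e_2,\qquad u_i\in A(z_i).$$
We have $\psi(s_i)=(-1)^is_i^2$. Thus, near $z_i$, the map $S$ is given by its first formula if $i$ is even and by its second if $i$ is odd. By (15), $\langle u_i,e_2\rangle\le12$ for even $i$ and $\langle u_i,e_2\rangle\ge36$ for odd $i$. Since $s_i-s_{i+1}=\pi s_is_{i+1}$, monotonicity yields
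$$0\le\langle u_i-u_{i+1},z_i-z_{i+1}\rangle\le\pi s_is_{i+1}\langle u_i-u_{i+1},e_1\rangle-\frac{s_i^2+s_{i+1}^2}4.$$
Hence $\langle u_i-u_{i+1},e_1\rangle\ge1/(2\pi)$ for all $i$. This is impossible, because $\|u_i\|\le60$. □

The next two theorems use a Hilbert space version of the construction in Section 3. Let $H$ be an infinite dimensional Hilbert space. By [3], its unit sphere is a Lipschitz retract of its unit ball. So there is a map $W:H\to H$, Lipschitz with some constant $L\ge4$, such that $\|W(x)\|=1$ for all $x$ and $W(x)=x/\|x\|$ for $\|x\|\ge1$.

The number $\langle W(x)-W(y),x\rangle$ is nonnegative if $\|x\|\ge1$, and at least $-2$ otherwise. Consequently
$$\langle W(x)-W(y),x-y\rangle\ge-L\min\{1,\|x-y\|^2\},\qquad\|W(x)-W(y)\|^2\le L^2\min\{1,\|x-y\|^2\}.$$
Identify $H$ with the orthogonal sum of $N$ copies of itself, let $\rho_k=4^{-k}$, and define
$$S_N(x_1,\dots,x_N)=\big(W(x_1/\rho_1),\dots,W(x_N/\rho_N)\big).$$
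For $t=\|x-y\|$ we have $\sum_k\min\{\rho_k,t^2/\rho_k\}\le3t$, and so
$$\|S_N(x)\|=\sqrt N,\qquad\langle S_N(x)-S_N(y),x-y\rangle\ge-3Lt,\qquad\|S_N(x)-S_N(y)\|^2\le\frac{3L^2t}{\rho_N}.\tag{16}$$
The norm of $S_N$ grows with $N$, while its defect of monotonicity does not.

**Theorem 10** *On every infinite dimensional Hilbert space there is an everywhere defined maximal premonotone operator $T$, with bounded range and constant $\sigma$, such that $R(T+I)$ is not dense.*

**Proof.** Take $N>16L^2$ and a maximal $3L$-premonotone extension $T$ of $S_N$. Its range is bounded by (15). The $k$-th component of $S_N(x)+x$ has norm at least $1$ if $\|x_k\|\ge\rho_k$, and at least $1-\rho_k\ge3/4$ otherwise. By (15), every $x^*\in T(x)$ satisfies
$$\|x^*+x\|\ge\tfrac34\sqrt N-3L>0.\qquad\square$$

A map $f$ is *$\varepsilon$-nonexpansive* if $\|f(x)-f(y)\|\le\|x-y\|+\varepsilon$ for all $x,y$. It need not be continuous. The minimal displacement $\inf_x\|x-f(x)\|$ has been studied for Lipschitz maps since Goebel's paper [14]. For $\varepsilon$-nonexpansive self-maps of a ball, the usual approximation by contractions bounds it by a multiple of $\sqrt\varepsilon$. Theorem 4 gives the true order.

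**Theorem 11** *Let $H$ be an infinite dimensional Hilbert space with closed unit ball $B$. There are constants $c_1,c_2>0$ such that the following statements hold for $0<\varepsilon\le1/2$.*

*(a) Every $\varepsilon$-nonexpansive self-map $f$ of a nonempty closed convex set $C\subseteq B$ has a point $x$ with $\|x-f(x)\|\le c_2\,\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*(b) There is a continuous $\varepsilon$-nonexpansive $f:B\to B$ with $\|x-f(x)\|\ge c_1\,\varepsilon\sqrt{\log(1/\varepsilon)}$ for all $x\in B$.*

**Proof.** (a) Take a maximal subset of $C$ whose points have mutual distances at least $\varepsilon$. On this subset $f$ is $2$-Lipschitz. By Kirszbraun's theorem, followed by the projection onto $C$, the restriction extends to a $2$-Lipschitz map $g:C\to C$. Comparison with a nearby point of the subset gives $\|g(x)-f(x)\|\le4\varepsilon$ on $C$. Hence
$$\|g(x)-g(y)\|\le\|x-y\|+\omega(\|x-y\|),\qquad\omega(t)=\min\{t,9\varepsilon\}.$$
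So $F(x,y)=\langle x-g(x),y-x\rangle$ is $\omega$-monotone. By Lemma 2,
$$\Omega_H(2)^2\le\sum_{k\ge0}\min\{2\cdot4^{-k},9\varepsilon\}^2\le c\,\varepsilon^2\log(1/\varepsilon)$$
with an absolute constant $c$. Apply Theorem 4 with $M=2\kappa\,\varepsilon\sqrt{c\log(1/\varepsilon)}$ and test its conclusion at $y=g(\overline x)$. This gives $\|\overline x-g(\overline x)\|\le M$, and so $\|\overline x-f(\overline x)\|\le M+4\varepsilon$.

(b) Let $\theta=\varepsilon/(3L^2)$ and let $N$ be the largest integer with $\rho_N\ge\theta$. Then $N\ge\log_4(1/\varepsilon)$. For $g=I-\theta S_N$ and $t=\|x-y\|$, relation (16) gives
$$\|g(x)-g(y)\|^2\le t^2+6L\theta t+3L^2\theta t\le(t+\varepsilon)^2.$$
The closed convex set $D=\{x:\|x_k\|\le2\rho_k,\ 1\le k\le N\}$ lies in $B$ and is invariant under $g$. Indeed, the $k$-th component of $g(x)$ has norm at most $\rho_k+\theta$ if $\|x_k\|\le\rho_k$, and norm $\|x_k\|-\theta$ otherwise.

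Let $P_D$ be the projection onto $D$ and put $f=g\circ P_D$. This map is continuous and $\varepsilon$-nonexpansive. Since $f(x)\in D$,
$$\|x-f(x)\|\ge\|P_Dx-g(P_Dx)\|=\theta\sqrt N.\qquad\square$$

**Remark 3** *It is asked in [5] whether the classical Brøndsted-Rockafellar Theorem, with its exact constants, can be derived from Theorem 1 above. It can. Let $f$ be proper, convex and lower semicontinuous, and let $\varepsilon,\lambda>0$. After subtracting a linear functional we may assume $0\in\partial_\varepsilon f(x_0)$. Give $X\times\mathbb R$ the norm $\max\{\|x\|,|r|/(2\lambda)\}$, and apply Theorem 1 to $C=\operatorname{epi}f$ and $F((x,r),(y,s))=s-r$, at the point $(x_0,f(x_0))$ with the functional $0$. We obtain $(x,r)\in\operatorname{epi}f$ and $(x^*,\rho)$ with $\|x-x_0\|\le\varepsilon/\lambda$, $\|x^*\|+2\lambda|\rho|\le\lambda$ and*
$$(1-\rho)(s-r)\ge\langle x^*,y-x\rangle\quad\forall(y,s)\in\operatorname{epi}f.$$
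*Since $|\rho|\le1/2$, it follows that $r=f(x)$ and $x^*/(1-\rho)\in\partial f(x)$. The norm of this subgradient is at most $\lambda(1-2|\rho|)/(1-\rho)\le\lambda$.*

Our sufficient and necessary conditions coincide in the spaces listed in (1) and in Tsirelson's space. We do not know whether $\Omega_X(1)<\infty$ is necessary for property (b) of Corollary 8 in every reflexive space.
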